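# Directional Convergence Without Condensation in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a small initialization, the neurons of a two-layer ReLU network converge in direction to Karush–Kuhn–Tucker (KKT) points of the neural correlation function. This is usually taken to mean that a wide network condenses onto a few directions. We show that, for Gaussian inputs, exact condensation can require far more data than learning does. Given $n\gg d$ samples in dimension $d$, labelled by a single ReLU, there is one attracting direction if $n\gg d^3$. If $n\ll d^3$ there are $2^{(1+o(1))\mu}$ of them, where $\mu=\frac{\sqrt2}{\pi}\sqrt{d^3/n}$, and none attracts more than a $2^{-(1-o(1))\mu}$ fraction of initializations. Different neurons then converge to different directions. For a class of teachers with several neurons, there are exponentially many attracting directions at every subexponential sample size $n\gg d$. When $n$ is proportional to $d$, there are exponentially many well-separated ones for arbitrary labels in a compact positive interval.

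## 1 Introduction

When a neural network is trained from small weights, the weights rotate long before they grow. Maennel et al. (2018) described this for two-layer ReLU networks. Kumar & Haupt (2024) proved it for two-homogeneous networks, under a non-branching assumption, and identified the limits as KKT points of the *neural correlation function* (NCF). Boursier & Flammarion (2025a) gave a quantitative version for two-layer networks, in which the limits are called extremal vectors.

These results are read as an explanation of simplicity bias: if there are few limiting directions, a wide network behaves like a narrow one. Whether there are few is not known. The general upper bound is the number of activation cones, $O(n^d)$. Most complete analyses of training concern data on which one or two directions dominate (Lyu et al., 2021; Chistikov et al., 2023; Min et al., 2024). For a linear data model, Boursier & Flammarion (2025b) find two extremal vectors once $n$ is large. For equiangular ReLU teachers, Li et al. (2026) prove that the population correlation has a unique maximizer. In the other direction, a neuron's limit depends on its initial activations when the inputs are exactly orthogonal, which forces $n\le d$ (Boursier et al., 2022; Town et al., 2026).

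Maennel et al. (2018) and Boursier & Flammarion (2025a) both expect far fewer extremal vectors than cones, and the latter pose their number as an open problem. We therefore ask how many directions there are for random data, and whether two neurons actually choose the same one.

## 2 Our Contributions

We consider Gaussian inputs and non-negative labels.

- **A single ReLU teacher (Theorem 5.1).** Exact condensation has a threshold at $n\asymp d^3$. Below it, we find the logarithm of the number of attracting KKT points, including its leading constant. We also show that gradient flow spreads the neurons over them evenly on this scale.
- **Teachers with several neurons (Theorem 5.6).** Under an explicit condition on the teacher, the number of attracting KKT points is exponential in $d$ whenever $d\ll n\le e^{o(d)}$.
- **Arbitrary positive labels (Theorem 5.7).** For every fixed ratio $n/d$, exponentially many attracting KKT points lie at constant angles from one another.

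The cause is hysteresis. A sample that activates a neuron pulls the neuron towards itself, and so keeps it activated. A sample close to the neuron's hyperplane can therefore remain on either side of it, storing one bit of the initialization.

This differs from smooth empirical risks, whose non-degenerate critical points match those of the population once $n\gtrsim d\log d$ (Mei et al., 2018). Exponentially many local minima for one neuron are known for specially constructed data (Auer et al., 1996). Maillard et al. (2020) compute the expected number of critical points of smooth generalized linear models. Our bounds hold with high probability, and Theorem 5.1 also controls the basins of attraction.

## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms, $\sigma(t)=\max(t,0)$, $\varphi$ for the standard normal density, and $\partial$ for the Clarke subdifferential. An initialization of a differential inclusion is *non-branching* if it has a unique forward solution.

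Limits are taken as $d\to\infty$ with $n=n(d)$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines.

For $U\subset[n]$, let $X_U$ have columns $x_i$, $i\in U$, and let $X=X_{[n]}$. Put $\Lambda(k)=k\log(en/k)$. If the $x_i\in\mathbb R^d$ are independent standard Gaussians, and $\zeta\in\mathbb R^n$ is standard Gaussian, then w.h.p., for all non-empty $U$,
$$\|X_U^\top X_U-d\,\mathrm{Id}\|\le C\big(\sqrt{d\Lambda(|U|)}+\Lambda(|U|)\big),\qquad \|\zeta_U\|^2\le C\Lambda(|U|).\tag{1}$$
These are the standard Gaussian bounds (Vershynin, 2018, Theorems 4.6.1 and 3.1.1) with a union bound over $U$. The first also bounds the off-diagonal part of $X_U^\top X_U$.

## 4 Problem Setup

**Assumption 1.** The pairs $(x_i,y_i)$, $i\in[n]$, are i.i.d., with $x_i\sim\mathcal N(0,\mathrm{Id}_d)$ and $y_i\ge0$. Also, $\log n=o(d)$.

By (1), w.h.p. $\|x_i\|^2=(1+o(1))d$ uniformly in $i$.

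The network $\sum_{j=1}^Hv_j\sigma(x^\top u_j)$ is trained by gradient flow on the square loss. The constrained NCF of one neuron is
$$\max_{v^2+\|u\|^2=1}vG(u),\qquad G(u)=\sum_{i=1}^ny_i\sigma(x_i^\top u).\tag{2}$$
The gradient flow of $vG(u)$ conserves $v^2-\|u\|^2$. From $v=\|u\|>0$, it is a time change of
$$\dot u\in\partial G(u).\tag{3}$$

Let $I=\{i:y_i>0\}$. For a *pattern* $s\in\{0,1\}^I$, define
$$w(s)=\sum_{i\in I}s_iy_ix_i,\qquad m_i(s)=x_i^\top w(s),\qquad \ell_i=y_i\|x_i\|^2,\qquad c_i(s)=m_i(s)-s_i\ell_i.$$
Thus $c_i(s)$ is the margin of sample $i$ without its own contribution.

**Definition 4.1.** A *move* flips one coordinate $i\in I$ for which $(2s_i-1)m_i(s)\le0$. A pattern is *stable* if it admits no move, and $N$ is the number of stable patterns. Sample $i$ is *bistable* at $s$ if $-\ell_i<c_i(s)<0$, and $b(s)$ is the number of bistable samples.

**Lemma 4.1.** *(a) The local maximizers of (2) with positive value are exactly the points $(1,w(s)/\|w(s)\|)/\sqrt2$ with $s$ stable. Each is strict and attracts an open set of initializations of (3).*

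*(b) Suppose no two inputs are parallel, and $m_i(s)\ne0$ for all $i\in I$ and $s\neq0$. Then almost every $u_0$ is non-branching for (3). If $G(u_0)>0$, its activation pattern makes finitely many moves and ends at a stable pattern $s$, and $u$ converges in direction to $w(s)$.*

Let $\mathrm{vol}(s)$ be the fraction of unit vectors $u_0$ whose path ends at $s$.

## 5 Main Results

### 5.1 A Cubic Threshold for a Single ReLU Teacher

**Theorem 5.1.** *Let $y_i=\sigma(\beta^\top x_i)$ with $\|\beta\|=1$, let $n/d\to\infty$, and put*
$$\mu=\frac{\sqrt2}{\pi}\sqrt{\frac{d^3}{n}}.$$

*(a) If $\mu\to0$, then $N=1$ w.h.p.*

*(b) If $\mu\to\infty$, then for every $\epsilon>0$, w.h.p.,*
$$2^{(1-\epsilon)\mu}\le N\le2^{(1+\epsilon)\mu}\qquad\text{and}\qquad\max_{s\text{ stable}}\mathrm{vol}(s)\le2^{-(1-\epsilon)\mu}.$$
*Moreover, the $N$ directions lie within angle $(d/n)^{7/4}\log^C(n/d)$ of one another.*

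Thus the neurons are approximately aligned as soon as $n\gg d$, but their limits do not coincide until $n$ reaches order $d^3$. The ratio $n/d$ may grow arbitrarily slowly. Hence the bounds in (b) also hold with probability at least $1-\epsilon$ when $n/d$ is a large constant and $d$ is large. In that case $\mu$ is proportional to $d$.

#### 5.1.1 Proof Sketch of Theorem 5.1

Three lemmas, proved in Appendix A, underlie our results. The first gives a family of Lyapunov functions. For *thresholds* $h_i\in[-\ell_i,0]$, let
$$\Psi_h(s)=\sum_{i<j}s_is_jy_iy_jx_i^\top x_j-\sum_is_iy_ih_i.$$
This is an energy of the kind used by Hopfield (1982). For $h_i=-\ell_i/2$ it equals $\|w(s)\|^2/2$. What matters here is the freedom to choose $h$.

**Lemma 5.2.** *A move at $i$ increases $\Psi_h$ by at least $y_i\min(-h_i,\ell_i+h_i)\ge0$. For any patterns $s,s^*$, with $e_i=y_i(s_i-s_i^*)$,*
$$\Psi_h(s)-\Psi_h(s^*)=\sum_ie_i\big(c_i(s^*)-h_i\big)+\sum_{i<j}e_ie_jx_i^\top x_j.\tag{4}$$

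The second lemma turns first-moment upper bounds into lower bounds on $N$. It is proved by choosing $h$ at random, in the manner of the probabilistic proof of Kraft's inequality. Call a stable pattern *high* if
$$\|w(s)\|^2\ge\max_{s'}\|w(s')\|^2-\sum_iy_i\ell_i.$$

**Lemma 5.3.** *For every data set with non-zero inputs and non-negative labels, $\sum_{s\text{ high}}2^{-b(s)}\ge1$.*

The third lemma decouples the samples. Suppose that $x_i=(t_i,z_i)$, where $t_i\in\mathbb R^q$ determines $y_i$. Let $T,Z$ have rows $t_i,z_i$. For $s\ne0$, put $g=(s_iy_i)_{i\le n}$, with zeros outside $I$, and $\rho(s)=\|Z^\top g\|/\|g\|$.

**Lemma 5.4.** *Let $\rho^2$ be chi-squared with $d-q$ degrees of freedom and let $\zeta\sim\mathcal N(0,\mathrm{Id}_n)$, independent of each other and of $T$. Put $\gamma_s=\zeta^\top g/\|g\|$ and*
$$\tilde m(s)=TT^\top g+\|g\|\rho\,\zeta+\rho(\rho-\gamma_s)g.$$
*Given $T$, for each fixed $s$, the pair $(\tilde m(s),\rho)$ has the law of $(m(s),\rho(s))$ and is independent of $\gamma_s\sim\mathcal N(0,1)$.*

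In an expected sum over patterns we may therefore replace $m$ by $\tilde m$. We may also restrict $\gamma_s$ to an interval depending on $\rho$, provided we divide by its Gaussian measure. The conditioning is standard (Bolthausen, 2014), as are first-moment counts of metastable states (Tanaka & Edwards, 1980; Gardner, 1986).

Lemmas 5.3 and 5.4 give a stable pattern with about $\mu$ bistable samples. Every other stable pattern agrees with it on almost all the remaining samples, which bounds $N$ from above.

For the dynamics, we follow the flow until the other samples have nearly settled. Almost all bistable samples keep their initial signs during this period. We then choose $h$ so that the linear term of (4) vanishes on the bistable samples. The remaining possible increase of $\Psi_h$ pays for only $o(\mu)$ further flips, however long the flow runs. The complete proof is in Appendix B.

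#### 5.1.2 A Corollary for Two-Layer Networks

**Corollary 5.5.** *In the setting of Theorem 5.1, initialize $v_j=\pm\delta$ and $u_j=\delta\hat u_j$. Here the $\hat u_j$ are independent uniform unit vectors, independent of the data. W.h.p., for every neuron with $v_j(0)>0$ and any choice of solutions of the training flow,*
$$\lim_{t\to\infty}\lim_{\delta\to0}\frac{u_j(t)}{\|u_j(t)\|}$$
*exists. If $\mu\to0$ and $\log H=o(d)$, these limits all coincide. If $\mu\to\infty$ and $H\le2^{\mu/3}$, they are pairwise distinct.*

In particular, at polynomial width, no two positive neurons share a limiting direction when $d\ll n\ll d^3/\log^2d$.

### 5.2 Teachers with Several Neurons

A single ReLU teacher is special, because its labels vanish on the hyperplane that the neuron approaches. Now let $y=F(t)$, where $t$ consists of $q$ coordinates of $x$, and $F:\mathbb R^q\to[0,\infty)$ is a fixed non-zero Lipschitz function. For unit $u$, put
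$$\bar G(u)=\mathbb E[y\,\sigma(x^\top u)],\qquad\kappa(u)=\frac{\mathbb E[y\mid x^\top u=0]}{\sqrt{2\pi}\,\bar G(u)}.$$
Let $\kappa_0=0.796\ldots$ be the positive root of $1-\kappa=e^{-2\kappa}$.

**Theorem 5.6.** *Suppose $0<\kappa(u)<\kappa_0$ at every maximizer of $\bar G$ on the sphere. There are $c,C>0$, depending only on $F$, such that if $n/d\to\infty$, then w.h.p. the number of high patterns lies between $2^{cd}$ and $2^{Cd}$. In particular, $N\ge2^{cd}$.*

The hypothesis holds for $y=\sum_{k=1}^Ka_k\sigma(\beta_k^\top x)$ whenever $2\le K\le36$, the $a_k$ are positive, and the $\beta_k$ are distinct unit vectors with non-negative inner products (Appendix C). So already for two teacher neurons, no polynomial sample size reduces the number of attracting directions below exponential.

### 5.3 Arbitrary Positive Labels

**Theorem 5.7.** *Let $n/d\to\alpha\in(0,\infty)$, and let $y_i\in[1,M]$ depend on $x_i$ in any way. There is $c=c(\alpha,M)>0$ such that w.h.p. there are $2^{cd}$ stable patterns whose directions make pairwise angles at least $c$.*

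The proof is in Appendix D.

## 6 Conclusions and Future Directions

Directional convergence does not by itself reduce a ReLU network to a few neurons. Even for one noiseless teacher neuron, each student neuron retains about $\sqrt{d^3/n}$ bits of its initialization in its limiting direction. For richer targets, the number of available directions stays exponential.

Our proofs use non-negative labels. Negative labels create hyperplanes along which the flow slides, and Lemma 5.2 then no longer applies. Theorems 5.6 and 5.7 count attracting directions but do not bound their basins. The constant $\kappa_0$ comes from the first-moment method, and we do not know whether it can be replaced by $1$.

## Appendix A: Proofs of the Preliminary Lemmata

**Proof of Lemma 5.2.** Switching $s_i$ from $0$ to $1$ changes $\Psi_h$ by $y_i(c_i-h_i)$. This switch is a move when $c_i\ge0$, and the reverse switch is a move when $c_i\le-\ell_i$. This gives the first claim. Identity (4) is the expansion of a multilinear quadratic. ∎

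**Proof of Lemma 4.1.** (a) Since $vG(u)=v\|u\|G(u/\|u\|)$, it suffices to consider $G$ on the unit sphere. Let $u$ be a local maximizer with $G(u)>0$. As $G$ is convex and homogeneous, each $w\in\partial G(u)$ satisfies $w^\top u'\le G(u')$ for all $u'$, with equality at $u$. So $u$ locally maximizes $w^\top u'$ on the sphere, and $w=G(u)u$. Thus $\partial G(u)$ is a singleton, $u$ lies on no hyperplane $x_i^\perp$ with $i\in I$, and its pattern is stable.

Conversely, if $s$ is stable, then $G(u)=w(s)^\top u$ on an open convex cone containing $w(s)$. Paths starting in this cone remain in it, with velocity $w(s)$.

(b) Inside a cell of the arrangement, the velocity is $w(s)$. Suppose the path reaches a point lying on exactly one hyperplane $x_i^\perp$. It arrives with $(2s_i-1)m_i(s)<0$. Flipping $s_i$ increases $|m_i|$ without changing its sign. So all nearby subgradients cross the hyperplane in the same direction, the continuation is unique, and the crossing is a move. By Lemma 5.2 with $h_i=-\ell_i/2$, no pattern repeats.

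Fix a sequence of moves, and consider the initializations that follow it and then reach two hyperplanes at once. The last point lies in one of finitely many subspaces of dimension $d-2$. It determines the earlier crossing points linearly, and the duration of the first segment adds one parameter. These initializations therefore form a null cone.

Every other path starting in a cell eventually stays in one cell, where necessarily $(2s_i-1)m_i(s)\ge0$ for all $i$. Since $G$ does not decrease, $s\ne0$ if $G(u_0)>0$. Hence $s$ is stable. ∎

**Proof of Lemma 5.3.** Choose $\epsilon\in(0,1/2)$ so small that $-(1-\epsilon)\ell_i<c_i(s)<-\epsilon\ell_i$ whenever $i$ is bistable at $s$. Draw each $h_i$ independently and uniformly from these two endpoints.

Every move strictly increases $\Psi_h$, so a maximizer of $\Psi_h$ is stable. It is high, because $\Psi_h-\|w\|^2/2$ has oscillation at most $\frac12\sum_iy_i\ell_i$.

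If $s$ is a maximizer, then $h_i\le c_i(s)$ when $s_i=1$, and $h_i\ge c_i(s)$ when $s_i=0$. This determines $h_i$ at each bistable sample. So $s$ is a maximizer with probability at most $2^{-b(s)}$. A maximizer always exists, so these probabilities sum to at least one. ∎

**Proof of Lemma 5.4.** Let $\hat g=g/\|g\|$, $\xi=Z^\top\hat g$ and $P=\mathrm{Id}-\hat g\hat g^\top$. The vector $\xi$ is standard Gaussian and independent of $PZ$, and
$$ZZ^\top g=\|\xi\|^2g+\|g\|PZ\xi.$$
Given $\xi$, the vector $PZ\xi$ has the law of $\|\xi\|P\zeta$. Finally, $P\zeta=\zeta-\gamma_s\hat g$ is independent of $\gamma_s$. ∎

## Appendix B: Proofs Omitted from Section 5.1

Take $\beta$ to be the first coordinate vector, so that $q=1$, $I=\{i:t_i>0\}$, and $y_i=t_i$ on $I$. Given $t$, each $m_i(s)$ with $s\ne0$ is a non-zero polynomial in $Z$. So Lemma 4.1(b) applies almost surely. Put
$$\theta=\sqrt{2d/n},\qquad\nu=\theta d=\pi\mu,\qquad L=\log(1/\theta).$$
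Thus $n\theta^2=2d$ and $n\theta^3=2\nu$. In this appendix, $A\lesssim A'$ means $A\le CL^CA'$. In particular, $\Lambda(k)\lesssim k$ for $k\ge\nu$, and $A\lesssim\theta^c$ implies $A=o(1)$.

Let $S=\sum_{i\in I}t_i^2$ and $w^\circ=\sum_iy_ix_i=(S,Z^\top y)$. W.h.p., $|2S/n-1|\le\theta$ and $\|Z^\top y\|=(1+o(1))n\theta/2$. Lemma 5.4 for the all-ones pattern and (1) also give, w.h.p.,
$$\|(X^\top w^\circ-St)_U\|\le Cn\theta\sqrt{\Lambda(|U|)}\quad\text{for all }U.\tag{5}$$

Define $k(R)=\nu+R+(R^2d)^{1/3}$. On the event (1), if $\|v\|\le R$ and $r\ge\max(1,Lk(R))$, then
$$\#\{i:|x_i^\top v|>r\}<r.\tag{6}$$
Otherwise $\lceil r\rceil$ such indices would give $r^3\le C(d+rL)R^2$, which is false for large $L$.

### B.1 Localization

**Lemma B.1.** *W.h.p., for every unit $u$ at angle $\psi$ from $\beta$, and every $s$ with $(2s_i-1)x_i^\top u\ge0$ on $I$,*
$$\Big\|w(s)-w^\circ-\frac n{2\pi}(u\sin\psi-\psi\beta)\Big\|\lesssim n\theta(\psi+\theta).\tag{7}$$
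*Moreover, uniformly over stable $s$,*
$$\|w(s)-w^\circ\|\lesssim d,\qquad0\le S-\|g\|^2\lesssim\theta d,\qquad|\rho(s)^2/d-1|\lesssim\theta.\tag{8}$$

*Proof.* We use the identity $\mathbb E[yx\mathbf 1\{x^\top u>0\}]=((\pi-\psi)\beta+u\sin\psi)/2\pi$ (Tian, 2017). Its derivative along the sphere is $O(\psi)$.

Take a $\theta$-net of the sphere that contains $\beta$ and has size $e^{CdL}$. For a net point $u'$, we have $y\mathbf 1\{x^\top u'\le0\}\le|x^\top(\beta-u')|$. So every unit projection of $yx\mathbf 1\{x^\top u'\le0\}$ has sub-exponential norm at most $C\|\beta-u'\|$. Bernstein's inequality, with a union bound over $u'$ and a $1/2$-net of projections, gives (7) on the net.

Since $n\theta\gg d$, Chernoff's bound also gives $\#\{i:|x_i^\top u'|\le5\theta L\}\le Cn\theta L$ on the net.

Now let $\|u-u'\|\le2\theta$, and let $U$ be the set where $s$ differs from the pattern of $u'$. On $U$ we have $|x_i^\top u'|\le|x_i^\top(u-u')|$. Applying (6) to $v=n(u-u')$ gives $|U|\lesssim n\theta$. Therefore
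$$\|X_U\|^2\lesssim n\theta,\qquad\|y_U\|\le\|X_U\|\big(\|\beta-u'\|+\|u-u'\|\big).\tag{9}$$
The two vectors $w$ differ by at most $\|X_U\|\|y_U\|$, which proves (7).

For stable $s$, take $u=w(s)/\|w(s)\|$. Then $\psi<\pi/2$, because $\beta^\top w(s)=\|g\|^2>0$. Projecting (7) orthogonally to $u$ gives $(\pi-\psi)\sin\psi\lesssim\theta$, so $\psi\lesssim\theta$. Now (7) gives $\|w(s)-w^\circ\|\lesssim n\theta^2$, and hence $\psi\le2\theta$. By (9) with $u'=\beta$, we get $S-\|g\|^2=\|y_U\|^2\lesssim n\theta^3$.

Finally, $\rho(s)$ differs from $\rho^\circ:=\|Z^\top y\|/\sqrt S$ by a relative error $\lesssim\theta$. Here $(\rho^\circ)^2$ is chi-squared with $d-1$ degrees of freedom. The last bound in (8) is to be read with $d$ replaced by $(\rho^\circ)^2=(1+o(1))d$. We use only its consequence $\rho(s)^2=(1+o(1))d$. ∎

### B.2 First Moments

Fix $\epsilon\in(0,1/4]$. For $i\in I$, put
$$\omega_i(s)=s_i-\frac{m_i(s)}{t_id},\qquad a_i=\epsilon\Big(1+\frac\theta{t_i}\Big),$$
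$$B(s)=\{i:a_i\le\omega_i\le1-a_i\},\qquad D(s)=\{i:-a_i\le\omega_i\le1+a_i\}.$$
We have $c_i=-t_id(\omega_i+o(1))$ and $\ell_i=t_id(1+o(1))$. Therefore
$$\begin{aligned}i\in B(s)&\ \Rightarrow\ -\ell_i+\epsilon\nu\le c_i(s)\le-\epsilon\nu\ \text{ and }\ t_i\ge2\epsilon\theta,\\ i\notin D(s)&\ \Rightarrow\ \operatorname{dist}(c_i(s),[-\ell_i,0])\ge\epsilon\nu.\end{aligned}\tag{10}$$

**Lemma B.2.** *If $\mu\to0$, then $N=1$ w.h.p. If $\mu\to\infty$, then w.h.p., with $C$ independent of $\epsilon$:*

1. *every stable $s$ has $\#\{i\in I:|m_i(s)|\le r\}\le Cr$ for all $r\in[\nu,d/\theta]$;*
2. *some stable $s$ has $|B(s)|\ge(1-C\sqrt\epsilon)\mu$;*
3. *some stable $s$ has $|D(s)|\le(1+C\sqrt\epsilon)\mu$.*

*Proof.* By Lemma B.1, there is a deterministic $\epsilon_d\to0$ such that w.h.p. every stable pattern satisfies $S-\|g\|^2\le\epsilon_dd$ and $|\rho(s)^2/d-1|\le\epsilon_d$. Let $\sum'$ run over the stable patterns with these properties.

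Put $\bar t_i=t_i/\theta$. Since $n\theta\to\infty$, Chebyshev's inequality gives, w.h.p.,
$$\sum_{i\in I}\bar t_i\varphi(\bar t_i)=(1+o(1))\frac{n\theta}{2\pi},\qquad\sum_{i\in I}(1+\bar t_i)\varphi(\bar t_i/4)\le Cn\theta.\tag{11}$$
Condition on a vector $t$ satisfying (11) and $|2S/n-1|\le\theta$. Apply Lemma 5.4 with the restriction $|\gamma_s|\le d^{1/4}$, which costs a factor $1+o(1)$, and condition on $\rho$.

*Reduction to independent variables.* Define
$$\eta_i=-\frac Sd\Big(1+\frac{\rho\zeta_i}{t_i\sqrt S}\Big).$$
These variables are independent and do not depend on $s$. With $V=\|g\|^2=t^\top g$, the decoupled margins give
$$\omega_i=s_i\Big(1-\frac{\rho(\rho-\gamma_s)}d\Big)+\frac{\sqrt{SV}-V}d+\eta_i\sqrt{V/S}=(1+o(1))\eta_i+o(1),$$
uniformly in $i$ and $s$.

The density of $\eta_i$ at $\eta$ is $\frac dS\,t_i'\,\varphi\big(t_i'(1+\eta d/S)\big)$, where $t_i'=t_i\sqrt S/\rho=(1+o(1))\bar t_i$. On $[0,1]$ it equals $\theta^2[\bar t_i\varphi(\bar t_i)+o(1)\varphi(\bar t_i/4)]$. For $|\eta|\le3+3/(\theta^2\bar t_i)$, it is at most $C\theta^2\bar t_i\varphi(\bar t_i/4)$.

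Let $E_i$ be the event $\operatorname{dist}(\eta_i,\{0,1\})\le2a_i$. By (11), for $r\le d/\theta$,
$$\sum_i\mathbb P(\eta_i\in[0,1])=(1+o(1))\mu,\quad\sum_i\mathbb P(E_i)\le C\epsilon\mu,\quad\sum_i\mathbb P\Big(|\eta_i|\le2+\frac{2r}{t_id}\Big)\le C(\mu+r).\tag{12}$$

Stability requires $\omega_i>0$ if $s_i=0$, and $\omega_i<1$ if $s_i=1$. Outside $E_i$ there are thus two cases. If $\eta_i\notin[0,1]$, then $s_i$ is forced and $i\notin D(s)$. If $\eta_i\in[0,1]$, then $i\in B(s)$. In each sum below we keep only these coordinatewise constraints, so the sum factorizes over $i$.

*Uniqueness.* By (12), $\mathbb E\sum'1\le(1+o(1))e^{C\mu}$. Since $N\ge1$, this gives $N=1$ w.h.p. when $\mu\to0$.

*Claim 1.* If $|m_i|\le r$, then $|\eta_i|\le2+2r/(t_id)$. So $\mathbb E\sum'\exp(\#\{i:|m_i|\le r\})\le e^{C(\mu+r)}$. Apply Markov's inequality and a union bound over dyadic $r$.

*Claims 2 and 3.* Let $\lambda=\pm\sqrt\epsilon$ and $f(s)=\lambda|B(s)|+|D(s)\setminus B(s)|$. In the sum $\sum'2^{-|B(s)|}e^{f(s)}$, coordinate $i$ contributes at most $2e$ on $E_i$. Outside $E_i$, it contributes $2\cdot\frac12e^\lambda$ if $\eta_i\in[0,1]$, and $1$ otherwise. Hence
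$$\mathbb E\sum{}'2^{-|B(s)|}e^{f(s)}\le2\exp\big((e^\lambda-1+C\epsilon)\mu\big).$$
By Markov's inequality, w.h.p. the sum is at most $e^{(\lambda+C\epsilon)\mu}$. On the other hand, $|B(s)|\le b(s)$, so Lemma 5.3 gives $\sum'2^{-|B(s)|}\ge1$ w.h.p. Some stable $s$ therefore has $f(s)\le(\lambda+C\epsilon)\mu$. The two signs of $\lambda$ give the two claims. ∎

This proves Theorem 5.1(a). From now on, $\mu\to\infty$.

### B.3 The Upper Bound

**Lemma B.3.** *W.h.p. the following holds. Let $s^*$ be stable, $w^*=w(s^*)$, and $\|v\|\le R\le d\theta^{-4/5}$. Let $s$ satisfy $(2s_i-1)x_i^\top(w^*+v)\ge0$ on $I$. Put $k=k(R)$, $e_i=y_i(s_i-s_i^*)$ and $\chi_i=c_i(s)-c_i(s^*)$. Then, for every $U\subset I$ with $|U|\lesssim k$,*
$$|\operatorname{supp}e|\lesssim k,\quad\|e\|\lesssim\theta\sqrt k,\quad\|w(s)-w^*\|\lesssim\theta\sqrt{k(d+k)},\quad\|\chi_U\|\lesssim\theta k\sqrt{d+k}.$$

*Proof.* On $Q=\operatorname{supp}e$ we have $|x_i^\top w^*|\le|x_i^\top v|$. Lemma B.2(1) and (6) give $|Q|\lesssim k$. By (5) and (8),
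$$S\|t_Q\|\lesssim\|X_Q\|\big(\|v\|+\|w^*-w^\circ\|\big)+n\theta\sqrt k\lesssim\sqrt{d+k}\,(R+d)+n\theta\sqrt k\lesssim n\theta\sqrt k.$$
The last step uses $k\ge\theta d$ if $R\le d$. Otherwise it uses $k\ge d$ and $R\le n\theta$. Thus $\|e\|\lesssim\theta\sqrt k$.

The other two bounds follow from (1), since $w(s)-w^*=Xe$ and $\chi_i=\sum_{j\ne i}e_jx_i^\top x_j$. ∎

Take $s^*$ from Lemma B.2(3). For any stable $s$, apply Lemma B.3 with $v=w(s)-w^*$ and $R=\|v\|\lesssim d$. It gives
$$R^2\lesssim\theta^2d\big(\nu+(R^2d)^{1/3}\big).$$
Hence $R\lesssim\theta^{3/2}d$ and $k\lesssim\nu$. As $\|w^*\|\sim n/2$, the angle between $w(s)$ and $w^*$ is $\lesssim\theta^{7/2}$, as claimed in the theorem.

Also, $\|\chi_Q\|^2\lesssim\theta\nu^3$. Both patterns are stable, so (10) gives $|\chi_i|\ge\epsilon\nu$ on $Q\setminus D(s^*)$. This set therefore has size $\lesssim\theta\nu/\epsilon^2$. There are $e^{o(\mu)}$ subsets of $[n]$ of at most that size. Thus
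$$N\le2^{|D(s^*)|+o(\mu)}\le2^{(1+C\sqrt\epsilon)\mu}.$$

### B.4 The Basins of Attraction

Now take $s^*$ from Lemma B.2(2), and choose $B\subset B(s^*)$ with $(1-C\sqrt\epsilon)\mu\le|B|\le\mu$. Let $u$ solve (3) from a unit vector $u_0$ with $|\beta^\top u_0|\le1/2$, outside the null set of Lemma 4.1. By (7), $G(u_0)>0$. We prove that, uniformly in $u_0$, the terminal pattern satisfies
$$(2s_i-1)x_i^\top u_0>-\epsilon\quad\text{for all but }o(\mu)\text{ indices }i\in B.\tag{13}$$

**Step 1: approaching $w^*$.** Let $p(\tau)=u(2\tau/n)$ have angle $\psi$ from $\beta$, and let $\bar w=2w^\circ/n=\beta+O(\theta)$. By (7),
$$\dot p=\bar w+\frac1\pi\Big(\frac p{\|p\|}\sin\psi-\psi\beta\Big)+\mathrm{err},\qquad\|\mathrm{err}\|\lesssim\theta(\psi+\theta).$$
The norm of $p$ does not decrease, and $\|\dot p\|\le2$. Also, $\|p\|\dot\psi\le-(1-\psi/\pi)\sin\psi+\theta'$ for some $\theta'\lesssim\theta$. So $\psi\le2\pi/3$ at all times, which gives $\beta^\top\dot p\ge c$. It follows that $\|p\|\asymp1+\tau$ and $\psi\le C(1+\tau)^{-c}+C\theta'$.

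Consequently, $f=\sin\psi/(\pi\|p\|)\ge0$ has bounded integral over $[0,\theta^{-5/4}]$. The component $p_1$ of $p-\tau\bar w$ orthogonal to $\beta$ satisfies
$$\|\dot p_1-fp_1\|\lesssim\theta(\psi+\theta).$$
This first gives $\|p_1\|\lesssim1+\theta\tau$, and so $\psi\lesssim(1+\tau)^{-1}+\theta$. The right side above then has integral $\lesssim\theta^{3/4}$. The $\beta$-component of $p-\tau\bar w$ has derivative $O(\psi^3+\|\mathrm{err}\|)$, so it stays $\lesssim1$.

At $\tau=\theta^{-5/4}$, therefore, $p=\tau\bar w+Ku_0+K'\beta$ up to an error $\lesssim\theta^{3/4}$. Here $K=\exp\int f\in[1,C]$ and $|K'|\lesssim1$. Replacing both $\bar w$ and $\beta$ by $2w^*/n$ adds an error of the same order, by (8).

Return to the clock of (3), and shift its origin. We obtain a time $\tau_1\sim\theta^{3/4}/d$ at which $\Delta(\tau):=u(\tau)-\tau w^*$ satisfies
$$\|\Delta(\tau_1)-Ku_0\|\lesssim\theta^{3/4}.\tag{14}$$

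**Step 2: staying near $w^*$.** Let $\tau_2=\theta^{-5/4}/d$ and $z=d\min(\tau,\tau_2)$. Choose a constant $C_0\ge2\|\Delta(\tau_1)\|$. As long as $\|\Delta\|\le C_0\max(1,\tau/\tau_2)$, Lemma B.3 applies with $v=\Delta/\tau$ and $R=C_0d/z$. It gives $k\lesssim d(z^{-1}+z^{-2/3})$ and, with $U=B\cup\operatorname{supp}e$,
$$\|\dot\Delta\|\lesssim\theta d(z^{-1}+z^{-1/3}),\qquad\|\chi_U\|\lesssim\theta d^{3/2}(z^{-3/2}+z^{-2/3}).\tag{15}$$
The first bound has integral $\lesssim\theta^{1/6}$ over $[\tau_1,\tau_2]$, and is $\lesssim\theta^{1/6}/\tau_2$ afterwards. So the condition on $\Delta$ never fails, and (15) holds for all $\tau\ge\tau_1$. In particular, for $\tau\ge\tau_2$,
$$k\lesssim\theta^{5/6}d,\qquad\sum_i|e_i\chi_i|\lesssim\theta^{13/4}d^2.\tag{16}$$

**Step 3: few flips before $\tau_3=\theta^{-2}/d$.** Let $J_i=\int_{\tau_1}^{\tau_3}|\chi_i|(1+\nu\tau)^{-1}d\tau$. By (15) and Minkowski's inequality,
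$$\|J_B\|\lesssim\sqrt d\,(\theta^{5/8}+\theta^{2/3}+\theta^{5/6})=o(\sqrt\nu).$$
On $B$ we have $|x_i^\top w^*|\le\ell_i\le2dt_i$. So (1) and (14) give
$$\|X_B^\top(u(\tau_1)-Ku_0)\|\lesssim\theta^{3/4}\sqrt d=o(\sqrt\nu).$$
Hence all but $o(\mu)$ indices in $B$ have $J_i\le\epsilon/4$ and $|x_i^\top(u(\tau_1)-Ku_0)|\le\epsilon/4$.

Take such an index with $|x_i^\top u_0|\ge\epsilon$. Then $x_i^\top u(\tau_1)$ has the sign of $x_i^\top u_0$, and magnitude at least $3\epsilon/4$. Now
$$x_i^\top\dot u=c_i(s^*)+s_i\ell_i+\chi_i,\tag{17}$$
so by (10), $|x_i^\top u|$ has derivative at least $\epsilon\nu-|\chi_i|$. For $\tau\le\tau_3$,
$$|x_i^\top u(\tau)|\ge\tfrac34\epsilon+\epsilon\nu(\tau-\tau_1)-\tfrac14\epsilon(1+\nu\tau)>0,$$
because $\nu\tau_1=o(1)$. This index therefore has its initial sign throughout $[\tau_1,\tau_3]$.

**Step 4: few flips afterwards.** Let $h_i$ be the point of $[-\ell_i,0]$ nearest to $c_i(s^*)$, and put $r_i=|c_i(s^*)-h_i|$. Since $s^*$ is stable, the linear term of (4) equals $-A$, where $A=\sum_i|e_i|r_i$. The quadratic term is $\frac12\sum_ie_i\chi_i$.

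Let $\Phi(\tau)=\sum_{i:r_i>0}|e_i|\,|x_i^\top u|$. This function is non-negative, continuous and piecewise linear. If $r_i>0$ and $e_i\ne0$, then (17) shows that $|x_i^\top u|$ has derivative at most $-r_i+|\chi_i|$. Hence
$$\dot\Phi\le-A+\sum_i|e_i\chi_i|.$$
On $\operatorname{supp}e$ we have $|x_i^\top u|\le|x_i^\top\Delta|$, so $\Phi(\tau_2)\lesssim\theta\sqrt{kd}\lesssim\theta^{17/12}d$. Integrating over $[\tau_2,\tau_3]$ and using (16), we find a time $\tau_4$ in this interval with $A\lesssim\theta^{13/4}d^2$.

By (4) and (16), the total increase of $\Psi_h$ after $\tau_4$ is $\lesssim\theta^{13/4}d^2$. No move decreases $\Psi_h$. By Lemma 5.2 and (10), a move in $B$ increases it by at least $2\epsilon^2\theta^2d$. So the number of later moves in $B$ is $\lesssim\theta^{5/4}d/\epsilon^2=o(\mu)$. Together with Step 3, this proves (13).

**Step 5: the volume.** Fix the data and a stable $s$. Write $u_0=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Except with probability $e^{-cd}=o(2^{-\mu})$, we have $|\beta^\top u_0|\le1/2$ and $\|\xi\|\le2\sqrt d$.

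By (1), the covariance of $X_B^\top\xi/\sqrt d$ has all its eigenvalues within $o(1)$ of $1$. Its density is therefore at most $e^{o(\mu)}$ times that of independent centered normals of variance $1+o(1)$. There are $e^{o(\mu)}$ choices of the exceptional set in (13). Hence
$$\mathrm{vol}(s)\le e^{o(\mu)}\big(\tfrac12+C\epsilon\big)^{|B|}+e^{-cd}\le2^{-(1-C\sqrt\epsilon)\mu}.$$
The volumes sum to $1-o(1)$, which gives the lower bound on $N$. Since $\epsilon$ was arbitrary, Theorem 5.1 follows. ∎

### B.5 Proof of Corollary 5.5

Under the NCF flow the neurons evolve separately, and none reaches the origin in finite time. A positive neuron follows a time change of (3), so its path is almost surely unique by Lemma 4.1. A negative neuron follows a time change of the descent flow of the convex function $G$, which is always unique. The initialization is thus almost surely non-branching.

Kumar & Haupt (2024, Lemma 5.2) show that, on any bounded time interval, every training trajectory divided by $\delta$ is uniformly close to some NCF trajectory as $\delta\to0$. By uniqueness, the double limit is the terminal direction of (3).

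By (7), $G(\hat u_j)>0$ for all $j$, except with probability $He^{-cd}$. The first claim now follows from Theorem 5.1(a). For the second, the probability that two limits coincide is at most $H^2\max_s\mathrm{vol}(s)\to0$. ∎

## Appendix C: Proofs Omitted from Section 5.2

### C.1 Proof of Theorem 5.6

**Localization.** The functions $\bar G$ and $\kappa$ depend only on $(u_t,\|u_z\|)\in\mathbb R^{q+1}$, and are continuous. Gaussian integration by parts shows that the derivative of $\bar G$ in $\|u_z\|$ is $\kappa\bar G\|u_z\|$. At a maximizer on the sphere it must equal $\bar G\|u_z\|$. Since $\kappa<1$ there, every maximizer has $u_z=0$.

W.h.p., $G/n$ has Lipschitz constant at most $\|y\|\|X\|/n\le C$. A net and Bernstein's inequality then give $\sup_{\|u\|=1}|G(u)/n-\bar G(u)|=o(1)$.

Now $\max_s\|w(s)\|=\max_{\|u\|=1}G(u)$ and $\sum_iy_i\ell_i=O(nd)=o(n^2)$. Also, a stable pattern has $\|w\|=G(w/\|w\|)$ and $\|w\|\le\|X\|\|g\|$. So there is $\epsilon_d\to0$ such that w.h.p. every high pattern satisfies the following.

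- The vector $T^\top g/n$ is within $\epsilon_d$ of $\bar G(u)u$ for some maximizer $u$.
- We have $cn\le\|g\|^2\le Cn$ and $\rho(s)\le\epsilon_d\sqrt n$.

Let $\sum'$ run over the stable patterns with these properties. Choose $d'=(1-o(1))d$ such that w.h.p. $d'<\min_i\|x_i\|^2$. Then $b'(s)=\#\{i\in I:|m_i(s)|\le y_id'\}$ is at most $b(s)$ for stable $s$. We bound $\mathbb E\sum'z^{b'(s)}$ for fixed $z\in(0,1]$.

**Decoupling.** Divide the possible values of $(T^\top g,\|g\|)$ into $n^{O(1)}=e^{o(d)}$ cells of diameter $n^{-2}$. Fix a cell, a point $(a,\sqrt V)$ in it, and the value $\kappa$ at a nearest maximizer.

Apply Lemma 5.4 with the restriction $\gamma_s\in[\kappa\rho,\kappa\rho+1]$. This costs a factor at most $Ce^{\kappa^2\rho^2/2+\rho}$. Put
$$W=(1-\kappa)\rho^2,\qquad\eta_i=a^\top t_i+\sqrt V\rho\,\zeta_i,\qquad\delta_i=\rho y_i+(\|t_i\|+|\zeta_i|)/n.$$
Then $|\tilde m_i-\eta_i-Wy_is_i|\le\delta_i$. Keeping only the resulting coordinatewise constraints, the sum over $s$ is at most the product over $i\in[n]$ of
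$$1+\mathbf 1\{-Wy_i-\delta_i<\eta_i<\delta_i\}-(1-z)\Big(\mathbf 1\{-d'y_i\le\eta_i-\delta_i<0\}+\mathbf 1\{0<\eta_i+Wy_i+\delta_i\le d'y_i\}\Big).$$
This expression is at least $1$ when $y_i=0$. Given $\rho$, the factors are i.i.d.

**The mean of one factor.** Write $\eta_i=R\xi$, where $\xi$ is standard normal and $R=(1+o(1))n\max\bar G$. Condition on the component of $(t_i,\zeta_i)$ orthogonal to $\xi$.

Each endpoint above has the form $E(\xi)=\alpha y_i\pm\delta_i$ with $|\alpha|\le\rho^2+d=o(n)$. It is thus $o(n)$-Lipschitz in $\xi$. So $R\xi<E(\xi)$ exactly when $\xi<(1+o(1))E(0)/R$. Expanding the normal distribution function at zero and averaging gives
$$\mathbb P(\eta_i<\alpha y_i\pm\delta_i)=\frac12+\frac{\kappa\alpha+o(\rho^2+d)}n.$$
The mean of a factor is therefore $1+[\kappa W-2\kappa(1-z)d+o(\rho^2+d)]/n$.

**Conclusion.** We have $\kappa^2/2+\kappa(1-\kappa)=(1-(1-\kappa)^2)/2$ and $\mathbb Ee^{\lambda\rho^2}=(1-2\lambda)^{-(d-q)/2}$. Hence
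$$\mathbb E\sum{}'z^{b'(s)}\le\max_\kappa\exp\Big(d\big[-\log(1-\kappa)-2\kappa(1-z)+o(1)\big]\Big),$$
where $\kappa$ ranges over a compact subset of $(0,\kappa_0)$.

Taking $z=1$ and applying Markov's inequality gives the upper bound $2^{Cd}$.

On this compact set, $-\log(1-\kappa)<2\kappa$. So for small $z$ the bracket is uniformly negative. By Markov's inequality, there is $c>0$ such that w.h.p. every high pattern has $b(s)\ge cd$. Lemma 5.3 then gives at least $2^{cd}$ high patterns. ∎

### C.2 Teacher Networks

Let $\psi_k$ be the angle between $\beta_k$ and a maximizer $u$. Stationarity gives $\sum_ka_k(\pi-\psi_k)\beta_k=\lambda u$, with $\lambda\ne0$.

If $\lambda<0$, then all $\psi_k\ge\pi/2$, at least one strictly, and $-u$ has a larger value of $\bar G$. So $\lambda>0$ and all $\psi_k\le\pi/2$. Consequently,
$$\lambda\ge\frac\pi2\Big(\sum_ka_k^2\Big)^{1/2}\ge\frac\pi{12}\sum_ka_k.$$
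Direct computation gives $\kappa=P/(P+\lambda)$, where $P=\sum_ka_k\sin\psi_k>0$. Thus $0<\kappa\le12/(12+\pi)<\kappa_0$. ∎

## Appendix D: Proof of Theorem 5.7

Set aside the last $k=\lfloor\epsilon d\rfloor$ samples, where $\epsilon<\alpha/2$ is chosen below. Let $s^*$ maximize $\|w(s)\|$ among the patterns that vanish on them. W.h.p., $cd\le\|w(s^*)\|\le Cd$, with constants depending only on $\alpha$ and $M$. The lower bound follows by evaluating the correlation of the remaining samples at a fixed unit vector.

The samples set aside are independent of $w(s^*)$. So w.h.p. a set $B$ of at least $c_1k$ of them has $c_i(s^*)\in[-0.6d,-0.3d]$, where $c_1>0$ does not depend on $\epsilon$.

Choose $h_i=c_i(s^*)$ on $B$, and $h_i=-\ell_i/2$ elsewhere. By Lemma 5.2, every move increases $\Psi_h$ by at least $0.3d$.

By the optimality of $s^*$, the linear term of (4) is maximized by every pattern of the following form.

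- It agrees with $s^*$ on the first $n-k$ samples.
- It equals $\mathbf 1\{c_i(s^*)>h_i\}$ on the other samples outside $B$.
- It is arbitrary on $B$.

Start at any such pattern and make moves. During the first $k$ moves, $|\operatorname{supp}e|\le2k$. By (1), the quadratic term of (4) is then at most $\delta dk$ in absolute value, where $\delta\to0$ as $\epsilon\to0$. After $j\le k$ moves, therefore, $0.3dj\le2\delta dk$. Choose $\epsilon$ so that $7\delta<c_1/16$. The process then reaches a stable pattern in fewer than $|B|/16$ moves.

By greedy packing, there are $2^{c|B|}$ assignments on $B$ at pairwise Hamming distance at least $|B|/4$. The resulting stable patterns differ pairwise in between $|B|/8$ and $4k$ coordinates. Decreasing $\epsilon$ if necessary, (1) gives $\|w-w'\|\ge cd$ for any two of them.

Finally, a stable pattern has $w=G(\hat w)\hat w$, where $\hat w=w/\|w\|$, and $G$ is $Cd$-Lipschitz. Hence $\|w-w'\|\le Cd\|\hat w-\hat w'\|$, and the directions are separated by a constant. ∎
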